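# A Short Proof of Hart's Comparison of Evolutionary Algorithms and Simulated Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hart showed that, on a finite search space, a broad class of evolutionary algorithms is eventually more likely than simulated annealing to have found an optimum, given the same number of function evaluations. The evolutionary algorithm must be a homogeneous Markov chain that can reach an optimum from every population. Annealing must cool to zero, and some starting state must have no nonincreasing path to an optimum. We give a three-paragraph proof that uses only the Markov property and the ratio test. It covers optimal and near optimal solutions and every population size at once, and it shows that the ratio of the two failure probabilities tends to zero.

## 1 Introduction

Let $f:S\to\mathbf R$ be a function to be minimized over a finite set $S$. Evolutionary algorithms (EAs) and simulated annealing (SA) both search $S$ at random. One way to compare them is to give them the same number of function evaluations and ask which is more likely to have seen an optimum.

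Hart [2] proved that, once this number is large enough, the answer is the EA. His theorem applies when the EA is a homogeneous Markov chain that can always reach an optimum, the temperature of SA tends to zero, and SA cannot reach an optimum from some state without going uphill. The proof rests on a bound for SA due to Ferreira and Žerovnik [1]. In related work, Jacobson and Yücesan [3] compare SA with restarted local search, and Jansen [4] compares the expected optimization times of SA and a simple EA. Kontoyiannis and Meyn [5] compare annealing with restarted Langevin dynamics in continuous space. We know of no earlier proof of Hart's theorem simpler than his own.

Hart bounds each failure probability by an explicit function of time and then shows that the two functions cross. We show that neither function is needed. Over a fixed number of generations, the failure probability of the EA shrinks by a fixed factor. Over the same number of evaluations, the probability that SA has never gone uphill shrinks by a factor that tends to one. The ratio test, applied to the quotient, finishes the proof.

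Both observations have earlier sources. The first is the classical argument for hitting times [6, §10.11], which Hart also uses. The event that SA never goes uphill underlies the bound in [1]. Conditional probabilities of success also appear as a tool of comparison in [3]. Our contribution is the shorter deduction, which assumes no result from these works.

Section 2 defines the algorithms, and Section 3 reviews the earlier proof for comparison. Section 4 gives the new proof, and Section 5 applies it to EAs. Section 6 explains why three conventions that are informal in [2] must be made explicit.

## 2 Background

Fix $\epsilon\ge0$ and let
$$S^\epsilon=\{s\in S : f(s)\le \min f+\epsilon\}.$$
Taking $\epsilon=0$ gives the set $S^*$ of optima. Each algorithm records the best solution $x_n$ seen up to its $n$th iteration. Its *failure probability* is $F(n)=P(x_n\notin S^\epsilon)$, with a subscript naming the algorithm.

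### 2.1 Evolutionary Algorithms

An EA maintains a *population* $\bar s\in S^N$. In each generation it applies selection, crossover, mutation and replacement, at a cost of $N$ function evaluations. As in [2], we consider EAs whose populations form a homogeneous Markov chain. The initial distribution is arbitrary. We write $\Gamma(\bar s)\subseteq S$ for the set of individuals that the operators can produce from $\bar s$.

### 2.2 Simulated Annealing

SA starts at a uniformly random state. At step $t\ge1$ it evaluates a neighbor $s'$ of its current state $s$, drawn from a fixed distribution depending on $s$. If $f(s')\le f(s)$, it moves to $s'$. Otherwise the move is *uphill*, and SA accepts it with probability $e^{-(f(s')-f(s))/T_t}$. Throughout, the temperatures satisfy
$$T_t>0,\qquad T_t\to0.$$
This includes schedules that hold each temperature for several steps.

A *downhill path* is a sequence of zero or more moves to neighbors along which $f$ never increases. Let $R$ be the fraction of states that have a downhill path to $S^\epsilon$. Hart calls this fraction $R$ when the target is $S^*$, and $R'$ in general.

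## 3 Review of the Earlier Proof

Nothing in this section is used later. The proof in [2] has four parts.

1. It quotes from [1] a lower bound on the failure probability of SA. The bound is a product over the temperature stages, with a separate factor for the unfinished stage (Lemma 1).
2. It bounds the failure probability of a Markov chain by $\alpha^n$. The constant $\alpha$ is computed from path lengths and the least positive transition probability (Lemma 2).
3. It chooses a temperature stage depending on $\alpha$, splits the product at that stage, and compares the pieces with powers of $\alpha$ (Theorem 1).
4. It repeats this calculation with $\alpha^{1/N}$ to account for the cost of a generation (Lemma 4).

The single proof in the next section replaces all four parts, including the quoted bound.

## 4 Analysis of Markovian Search Algorithms

Consider an algorithm that runs a homogeneous Markov chain on a finite set $\Omega$. Each state of $\Omega$ specifies the solutions sampled when that state is visited. The main examples are $\Omega=S$ and $\Omega=S^N$. Let $H\subseteq\Omega$ be the set of states at which a member of $S^\epsilon$ is sampled.

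**Assumption 1** From every state of $\Omega$, the chain reaches $H$ with positive probability.

Following [2], we call an algorithm with this property a *Markovian search algorithm*. Its failure probability at time $n$ is the probability that the chain avoids $H$ at times $0,\dots,n$.

**Theorem 1** Let $\mathcal A$ be a Markovian search algorithm and let $N\ge1$ be an integer. If $R<1$ and $T_t\to0$, then
$$\lim_{n\to\infty}\frac{F_{\mathcal A}(n)}{F_{SA}(nN)}=0 .$$
In particular, $P_{SA}(x_{nN}\in S^\epsilon)<P_{\mathcal A}(x_n\in S^\epsilon)$ for all sufficiently large $n$.

**Proof.** Write $a_n=F_{\mathcal A}(n)$. By Assumption 1 and the finiteness of $\Omega$, there are an integer $L\ge1$ and a number $\theta<1$ such that, from any state, the chain avoids $H$ for $L$ transitions with probability at most $\theta$. The Markov property at time $n$ gives
$$a_{n+L}\le\theta\,a_n. \tag{1}$$

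Since $R<1$, some state $s$ has no downhill path to $S^\epsilon$. Let $b_t$ be the probability that SA starts at $s$ and accepts no uphill move in its first $t$ steps. Such a run fails, so $F_{SA}(t)\ge b_t$. Let $\Delta$ be the least positive difference between values of $f$. Whatever the past, step $t$ accepts an uphill move with probability at most $e^{-\Delta/T_t}$, so
$$\bigl(1-e^{-\Delta/T_t}\bigr)\,b_{t-1}\le b_t\le b_{t-1}. \tag{2}$$
As $b_0>0$ and $T_t\to0$, every $b_t$ is positive and $b_{t-1}/b_t\to1$.

Now put $r_n=a_n/b_{nN}$. By (1),
$$r_{n+L}\le\theta\,\frac{b_{nN}}{b_{nN+LN}}\;r_n .$$
The fraction is a product of $LN$ ratios $b_{t-1}/b_t$, so it tends to one. Thus the coefficient of $r_n$ tends to $\theta<1$, and $r_n\to0$ along each of the $L$ residue classes modulo $L$. Hence $F_{\mathcal A}(n)/F_{SA}(nN)\le r_n\to0$. ■

The case $N=1$ contains Theorem 1 and Corollary 2 of [2]. The general case contains Lemma 4 and Corollary 3 of that paper.

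## 5 Analysis of Evolutionary Algorithms

Hart's main theorem concerns EAs that satisfy one of the following two conditions.

**Assumption 2** For every population $\bar s$:

1. $\Gamma(\bar s)=S$.
2. Each individual of $\Gamma(\bar s)$ that is strictly better than every member of $\bar s$ enters the next population with positive probability.

**Assumption 3** For every population $\bar s$ there is a sequence $\bar s=\bar s_1,\dots,\bar s_j$ such that:

1. $\bar s_{i+1}\in\Gamma(\bar s_i)^N$ for $i<j$, and $\bar s_j$ contains an optimum.
2. Each transition $\bar s_i\to\bar s_{i+1}$ has positive probability.

We state the last clause as Hart uses it in his proof and explains it afterwards. His displayed version mentions only single individuals, and Section 6 shows that this wording cannot be taken literally.

**Theorem 2** (Hart [2, Theorem 2], where $\epsilon=0$) Let $\mathcal A$ be an EA whose populations form a homogeneous Markov chain on $S^N$ satisfying Assumption 2 or 3. If $R<1$ and $T_t\to0$, then there is an $n_0$ such that
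$$P_{SA}(x_{nN}\in S^\epsilon)<P_{\mathcal A}(x_n\in S^\epsilon)\qquad\text{for all } n>n_0 .$$

**Proof.** Consider a population that contains no optimum. Under Assumption 2, an optimum can be generated and is better than every current member, so it enters the next population with positive probability. Under Assumption 3, the chain follows the given sequence to an optimum with positive probability. Every population containing an optimum lies in $H$, so Assumption 1 holds and Theorem 1 applies. ■

## 6 Discussion

We have made three conventions of [2] explicit. The theorem is false if any one of them is dropped. To see this, let $S=\{u,v,w\}$ with $f(u)=1$, $f(v)=2$ and $f(w)=0$. Let SA always propose $v$ from $u$, and $w$ from the other two states. Take $\epsilon=0$, so that $R=2/3$.

*The temperature tends to zero.* Hart relies on this when he asserts that the probability of making no uphill move in a step tends to one. Suppose instead that the temperature is a constant $T$, and put $p=e^{-1/T}$. Then $F_{SA}(n)=\frac13(1-p)^{n-1}$ for $n\ge1$. Consider a chain that starts at $u$ and at each step jumps to $w$ with probability $p/2$, staying put otherwise. It satisfies Assumption 3 with $N=1$, but its failure probability $(1-p/2)^n$ is eventually the larger one.

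*Downhill paths may contain level moves.* Change $f(v)$ to $1$. No strictly decreasing path leads from $u$ to $w$. Yet SA always reaches $w$ within two steps, and from then on no algorithm can be strictly better.

*Assumption 3 concerns whole populations.* The second clause displayed in [2] asks only that each member of $\Gamma(\bar s)$ can enter the next population. Return to $f(v)=2$ and take $N=2$. Let the EA draw one offspring, uniformly from $S$ if the population is $(u,v)$ or $(v,u)$, and uniformly from $\{u,v\}$ otherwise. The next population is two copies of that offspring. The displayed clause holds, and the sequence $\bar s,(u,v),(w,w)$ satisfies the first clause for every $\bar s$. But from $(u,u)$ this EA never samples $w$.

The proof of Theorem 1 uses little else about the algorithms. The temperatures need not be monotone, and the initial distribution of SA need only give positive probability to the state $s$. The factor $1-e^{-\Delta/T_t}$ in (2) may be replaced by any positive sequence tending to one, which allows other rules for accepting uphill moves. Since $N$ is arbitrary in Theorem 1, the conclusion also survives when SA is given any fixed multiple of the EA's budget. This covers the cost of the initial population and any bounded cost per generation.

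Like the original, our argument is asymptotic for a fixed problem. It does not show that $n_0$ is of practical size, and it leaves open Hart's question of which problems have $n_0<|S|$.
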